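# LONGSHOT: SHARP PRECISION RATES FOR EXACT SAMPLING FROM ROW-WISE WEIGHT CODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An adaptive-precision sampler reads each output row of a language model only until that token is out of contention. We determine how many bits this takes. Our model permits any code that encodes rows separately and delivers each row's bits in an order that may be random but does not depend on the hidden state. Consider $V$ rows in the unit ball of $\mathbb R^D$ and a hidden state of norm $\beta$, in the asymptotic regime $\ln V=o(D)$, $\beta^2=\Theta(D\ln V)$. If token $i$ has surprisal $\Delta_i$, exact softmax sampling costs the vocabulary average of $\frac12\log_2(1+\beta^2/(2D\Delta_i))$ bits per weight. Our sampler, LongShot, approaches this rate on every input with $O(1)$ extra stored bits per weight. A matching lower bound holds on random output layers realizing any logit profile of size $O(\ln V)$. Reproducing the full-scan Gumbel token with certainty instead costs the average of $\frac12\log_2(1+\beta^2/\Delta_i^2)$, which is unbounded on those profiles. Exact sampling with a fixed read order needs at least as much. LongShot avoids this cost by racing with bounds that may fail and repairing the distribution with a rare full scan.

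## 1 INTRODUCTION

Most rows of an output layer belong to tokens that will almost certainly lose. PhotoFinish (Anonymous, 2026) dismisses them using a four-bit scan and deterministic score intervals. Its analysis measures the reads needed after that scan, for a given family of intervals. This leaves the cost of the scan itself open: *if the representation and the sampler may both be redesigned, how many bits per weight does an exact sample require?*

The answer depends on what must be exact. Let the rows have norm at most one, absorb the temperature into the hidden state $h$, and write

$$\beta=\|h\|,\qquad p=\mathrm{softmax}(Wh),\qquad \Delta_i=\max\{1,\ln(1/p_i)\}.$$

For row-wise codes with a query-independent read order, in the asymptotic regime of Section 3, we show that the optimal cost is the average of $\frac12\log_2(1+\gamma_i)$ bits per weight. Table 1 gives $\gamma_i$.

**Table 1. Three guarantees and their precision rates.**

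| Guarantee | Requirement on every input | $\gamma_i$ | Example |
|---|---|---|---|
| Exact law | The output has distribution $p$ | $\beta^2/(2D\Delta_i)$ | 0.15 |
| Probable token | It is the Gumbel winner with probability at least $1-e^{-\ell}$ | $2\ell\beta^2/(D\Delta_i^2)$ | 0.48 |
| Certain token | It is the Gumbel winner almost surely | $\beta^2/\Delta_i^2$ | 2.78 |

*Notes. The last column evaluates the limiting formulas, in bits per weight, at $D=2048$, $\beta^2/D=9$, $\Delta_i=20$ and $e^{-\ell}=10^{-9}$. These are not measurements.*

The third row shows that Cauchy–Schwarz intervals around an optimal quantizer cannot be improved when the token must be certain. The first row is our main result. For logits of size $O(\ln V)$, an exact law needs a bounded number of bits per weight, whereas a certain token needs $\frac12\log_2(D/\ln V)+O(1)$. The saving requires randomness in which bits are read.

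The sampler replaces valid intervals by bounds whose failures have a small exponential moment. Such a bound exceeds an estimated logit by about half the *variance* of the estimate. The lower bound shows that any shorter description leaves room for a hidden favorite, which the sampler would overlook too often. The two arguments give the same constant.

## 2 Exact Sampling with Fallible Bounds

**Target.** Put $z_i=\langle w_i,h\rangle$, $Z=\sum_i e^{z_i}$ and $p_i=e^{z_i}/Z$. For independent standard Gumbels $g_i$, the *reference token* $\arg\max_i(z_i+g_i)$ has law $p$. We work in real arithmetic.

**Bounds that may fail.** The sampler draws a seed $\omega$, independent of $g$, that determines which bits it will see. Reading row $i$ to level $k\le m$ yields a number $U_{ik}$, a function of $w_i$, $h$ and $\omega$. In place of $U_{ik}\ge z_i$, we require for some $\delta>0$ that

$$\mathbb E\,e^{z_i-U_{ik}}\le\delta/m. \tag{1}$$

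No independence between rows or levels is needed, so all rows can share one seed.

**Race and repair.** Define the following functions of the seed:

$$\tilde z_i=\min\{z_i,U_{i1},\dots,U_{im}\},\qquad \tilde p=\mathrm{softmax}(\tilde z),$$

$$Y_{ik}=\frac{e^{z_i-U_{ik}}}{\mathbb E\,e^{z_i-U_{ik}}},\qquad G=1+\frac{\delta}{m}\sum_{i,k}p_iY_{ik}.$$

Lines 2–5 of Algorithm 1 form the *race*. Lines 6–7 form the *repair*, in which the sampler knows $W$ and can evaluate all these functions.

**Algorithm 1** LongShot

1. With probability $\delta/(1+\delta)$, go to line 6.
2. Draw $\omega$ and $g$. Give every row the bound $+\infty$.
3. Select a row $i$ maximizing its bound plus $g_i$.
4. If row $i$ has been read exactly, **return** $i$.
5. Read its next level, or its exact logit after level $m$. Replace its bound by the smaller of the old and new values. Go to line 3.
6. Read $W$. Draw $i\sim p$, a uniform level $k$, and a seed $\omega'$ with density $Y_{ik}$ relative to the seed distribution.
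7. **Return** a draw from $(Gp-\tilde p)/(G-1)$, evaluated at $\omega'$.

**Theorem 1** (Fallible bounds give an exact sample)**.**

*(a) Suppose $\mathbb P(U_{ik}<z_i)\le\delta/m$ for all $i,k$, where $\delta\ge0$. The race returns the reference token with probability at least $1-\delta$. For every $\theta\in[0,1]$,*

$$\mathbb P(\text{the race reads row } i \text{ beyond level } k)\le\delta+\mathbb E\big(e^{U_{ik}}/Z\big)^\theta. \tag{2}$$

*(b) Under (1), part (a) applies and Algorithm 1 has output law exactly $p$. It returns the reference token with probability at least $1-2\delta$.*

*Proof.* Every bound held for row $i$ is at least $\tilde z_i$, and the last equals $\tilde z_i$. The race therefore returns $\arg\max_i(\tilde z_i+g_i)$. Given $\omega$, its output has law $\tilde p$.

The reference token $j$ is independent of $\omega$, so $\tilde z_j=z_j$ with probability at least $1-\delta$. On this event $j$ also wins the race, and row $i$ passes level $k$ only if $U_{ik}+g_i\ge\max_l(z_l+g_l)$. Given $\omega$, this inequality is impossible when $U_{ik}<z_i$. Otherwise it has probability

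$$\frac{e^{U_{ik}}}{e^{U_{ik}}+Z-e^{z_i}}\le\min\{1,e^{U_{ik}}/Z\}.$$

This proves (a).

Under (1), Markov's inequality gives the hypothesis of (a). Let $d_i=z_i-\tilde z_i\ge0$. Then $e^{d_i}\le1+\sum_k e^{z_i-U_{ik}}$, and Jensen's inequality gives, for every token $j$,

$$\tilde p_j=\frac{p_je^{-d_j}}{\sum_ip_ie^{-d_i}}\le p_j\sum_ip_ie^{d_i}\le Gp_j.$$

Line 7 therefore uses a probability vector. The seed $\omega'$ has overall density $(G-1)/\delta$, and $\mathbb EG=1+\delta$. The output law is

$$\frac{\mathbb E\tilde p+\mathbb E(Gp-\tilde p)}{1+\delta}=p.$$

The repair runs with probability less than $\delta$, which gives the last claim. □

**An example without extra storage.** Suppose the leading bit planes of a fixed-point matrix determine each weight up to a remainder in $[0,q)$. In each column, independently choose the $n$th remaining plane with probability $2^{-n}$. That one bit, multiplied by $q$, is an unbiased estimate of the remainder. By Hoeffding's lemma, the estimated logit plus $q^2\beta^2/8+\ln(m/\delta)$ satisfies (1). The tilted seed in line 6 again has independent columns, so it is easy to draw.

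## 3 How many bits does a token need?

**Access model.** A *row-wise code* specifies a seed distribution and, for each seed and row index, a measurable map from the unit ball of $\mathbb R^D$ to a binary stream. The seed is independent of $W$, $h$ and $g$. A sampler knows $h$, $g$ and the seed, and may use further coins and unlimited computation. At each step it either reads the next bit of any stream, at cost one, or reads any row exactly, at cost $fD$. Its *rate* on an input is its expected cost divided by $VD$.

The parameter $f$ represents the full precision of a weight. PhotoFinish uses a code with a single seed, whose stream holds row metadata, high nibbles and low nibbles.

**Regime.** Write $L=\ln V$ and fix $K\ge1$. All asymptotic statements concern sequences with $V\to\infty$ and

$$L=o(D),\qquad \frac1K\le\frac{\beta^2}{DL}\le K,\qquad \log_2D\le f\le V^{o(1)}. \tag{3}$$

The middle condition says that the logit of a random unit row has variance of order $\ln V$. For the probable-token guarantee, we also assume $2\ln f\le\ell\le KL$. With $\gamma_i$ from Table 1, define

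$$r_i=\tfrac12\log_2(1+\gamma_i),\qquad \mathcal R(z)=\frac1V\sum_ir_i.$$

**Theorem 2** (Sharp precision rates)**.** *Assume this regime. Fix a guarantee from Table 1 and $\varepsilon>0$. The following hold for all sufficiently large $V$.*

*(a) There are a row-wise code and a sampler with this guarantee whose rate is at most $\mathcal R(Wh)+\varepsilon$ on every input with $\|w_i\|\le1$ and $\|h\|=\beta$. For the first two guarantees, all streams come from one fixed table containing $W$ and $O_{\varepsilon,K}(1)$ further bits per weight.*

*(b) For every $z\in[-KL,KL]^V$, there is a distribution on such inputs, with $\|Wh-z\|_\infty\le1$, on which every row-wise code and sampler with this guarantee has expected rate at least $\mathcal R(z)-\varepsilon$.*

*(c) The certain-token lower bound also holds for every exact-law sampler whose code has a single seed.*

At most $\sqrt V$ rows have $\Delta_i<L/2$. We call the other rows *ordinary*. Since $r_i=O(f)$, the exceptional rows contribute $o(1)$ to $\mathcal R$. Moving every logit by at most one changes an ordinary $r_i$ by $O(1/L)$. Parts (a) and (b) therefore match for each profile separately.

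The exact-law sampler also returns the reference token with probability $1-o(1)$. Drawing a fresh seed at each step makes an entire generated sequence exact without rebuilding the table.

## 4 Reaching the rates

We need nested descriptions whose errors have nearly optimal variance in every direction. Appendix A proves the following two lemmas.

**Lemma 3** (Nested rotation code)**.** *Let $b\ge9$ and $\rho_1>\dots>\rho_m>0$. There is a seeded code that sends $x\in\mathbb R^b$ in $m$ messages, with the following properties. The first $k$ messages occupy at most*

$$\frac b2\log_2\Big(1+\frac{\|x\|^2}{\rho_k^2}\Big)+O\big(k\log(b+b\|x\|/\rho_k)\big)$$

*bits. They determine $\hat x_k$ with $\|\hat x_k-x\|\le(1+1/b)\rho_k$ and*

$$\mathbb E\,e^{\langle\lambda,\hat x_k-x\rangle}\le\exp\Big(\frac{(1+2/b)\rho_k^2\|\lambda\|^2}{2b}\Big)\quad\text{for all }\lambda\in\mathbb R^b.$$

Its seed includes a random rotation. The next lemma obtains the required randomness from a fixed table. Given $\eta\in(0,1)$, put $\sigma_k^2=1/(4^{k\eta}-1)$.

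**Lemma 4** (Stored code)**.** *Fix $\eta$ and $m$. For large $D$, there is a row-wise code of length $O(D)$ in which, for each $k\le m$, a prefix of expected length at most $(k+1)\eta D$ determines $\hat w_k$ with*

$$\mathbb E\,e^{\langle\lambda,\hat w_k-w\rangle}\le\exp\Big(\frac{(1+\eta)\sigma_k^2\|\lambda\|^2}{2D}\Big)\quad\text{for all }\lambda\in\mathbb R^D. \tag{4}$$

*Every stream consists of binary digits of $w$ and bits from one fixed string of length $O(D)$. The constants depend only on $\eta$ and $m$.*

*Proof of Theorem 2(a).* Take $\eta=\min\{\varepsilon,1\}/20$. For an ordinary row, let $k_i$ be the least $k\ge1$ with $\sigma_k^{-2}\ge(1+10\eta)\gamma_i$. Then $k_i\eta\le r_i+9\eta$.

For the first two guarantees, ordinary rows have $\gamma_i\le8K^2$. A constant $m$ thus bounds every $k_i$, and we use Lemma 4. For the certain token, use Lemma 3 with $b=D$, $\rho_k=\sigma_k$ and $m=\lceil\eta^{-1}\log_2D\rceil$. This code also satisfies (4) and the prefix bound of Lemma 4 for large $D$, and again $k_i\le m$.

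Set $s_k=(1+\eta)\beta^2\sigma_k^2/D$ and $U_{ik}=\langle\hat w_{ik},h\rangle+a_k$, with the following choices.

| Guarantee | $\delta$ | $a_k$ | Procedure |
|---|---|---|---|
| Exact law | $f^{-2}$ | $s_k/2+\ln(m/\delta)$ | Algorithm 1 |
| Probable token | $e^{-\ell}$ | $\sqrt{2s_k\ln(m/\delta)}$ | Race |
| Certain token | $0$ | $(1+1/D)\beta\sigma_k$ | Race |

In the first case, (4) gives (1). In the second, it gives $\mathbb P(U_{ik}<z_i)\le\delta/m$ by the Chernoff bound. In the third, Cauchy–Schwarz gives $U_{ik}\ge z_i$. Theorem 1 establishes each guarantee.

Now consider an ordinary row. In the first case $a_k=(1+\eta)\gamma_i\sigma_k^2\Delta_i+o(L)$. In the other two, $a_k^2\le(1+\eta+o(1))\gamma_i\sigma_k^2\Delta_i^2$. Since $(1+\eta)/(1+10\eta)<1-2\eta$, all three cases give $a_{k_i}\le(1-\eta)\Delta_i$. By (4),

$$\mathbb E\big(e^{U_{ik_i}}/Z\big)^\theta\le\exp\big(-\theta\eta L/2+\theta^2s_1/2\big).$$

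We have $s_1=O(L)$, so a small constant $\theta$ makes this $V^{-\Omega(1)}$.

Reading an ordinary row through level $k_i$ costs at most $(r_i+10\eta)D$ in expectation. By (2), it is read further with probability at most $f^{-2}+V^{-\Omega(1)}$. No row ever costs more than $O(fD)$. These further reads, the exceptional rows and the repair together add

$$O\big(f\cdot(f^{-2}+V^{-\Omega(1)})\big)=o(1)$$

to the rate. □

## 5 Why no row-wise code does better

A prefix of a stream confines the row to a cell of the unit ball. We show that a large cell, whatever its shape, contains many rows that score highly against a typical query.

Let $n=D-1$, and let $\mu$ be the uniform probability measure on the unit ball $B\subset\mathbb R^n$. For a unit vector $v$ and $0<t<1$, write $T(v)=\{u\in B:\langle u,v\rangle\ge t\}$. This cap lies in the ball of radius $\sqrt{1-t^2}$ about $tv$, so

$$\mu(T(v))\le e^{-nt^2/2}. \tag{5}$$

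**Lemma 5** (Large cells hide high scores)**.** *Fix $\xi>0$. Suppose $L\to\infty$, $L=o(n)$ and $nt^2=\Theta(L)$. Let $A\subseteq B$ satisfy $\mu(A)\ge\rho^n$. For all but an $e^{-\Omega(L)}$ fraction of directions $v$, uniformly in $A$:*

*(i) if $\rho=\Omega(1)$, then $\mu(A\cap T(v))\ge\mu(A)\exp\big(-(1+\xi)nt^2/(2\rho^2)\big)$;*

*(ii) if $\rho\ge(1+\xi)t$, then $\mu(A\cap T(v))>0$.*

The proof is in Appendix B. We now prove Theorem 2(b) and (c).

**A random layer with prescribed logits.** Fix the profile $z$. In this section, $Z$, $\Delta_i$ and $r_i$ refer to that profile. Put $\kappa=(L/D)^{1/4}$ and $\alpha=\sqrt{1-K^3\kappa^2}$. Draw a uniform unit vector $v\in\mathbb R^n$ and set

$$h=\big(\beta\sqrt{1-\kappa^2}\,v,\ \kappa\beta\big),\qquad w_i=\big(\alpha u_i,\ z_i/(\kappa\beta)\big),\qquad u_i\in B.$$

Condition (3) gives $|z_i|/(\kappa\beta)\le K^{3/2}\kappa$, so $\|w_i\|\le1$. The logit of row $i$ is $z_i+\beta'\langle u_i,v\rangle$, where $\beta'=\alpha\beta\sqrt{1-\kappa^2}=(1-o(1))\beta$.

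Given $v$, draw the $u_i$ independently and uniformly from the slab

$$S(v)=\{u\in B:|\beta'\langle u,v\rangle|\le1\}.$$

This is the hard distribution. Under $\mu$, the variable $\langle u,v\rangle$ is symmetric and unimodal, with variance at most $1/n$. Chebyshev's inequality and unimodality give

$$\mu(S(v))\ge\tfrac34\min\{1,\sqrt n/(2\beta')\}=\Omega(L^{-1/2}). \tag{6}$$

**Stopping early on one row.** Fix an ordinary row $i$ with $r_i>\varepsilon$. Abbreviate $\Delta=\Delta_i$, $\gamma=\gamma_i$ and $R=r_i-\varepsilon$. Here $\Delta=\Theta(L)$ and $R<f$. For the probable token, $r_i>\varepsilon$ also forces $\ell=\Omega(L)$. We claim that, uniformly over these rows,

$$\mathbb P(\text{cost on row } i\le RD)=e^{-\Omega(L)}. \tag{7}$$

Given (7), summing over the rows bounds the rate below by $\mathcal R(z)-\varepsilon-o(1)$. Rescaling $\varepsilon$ then proves the theorem.

Let $\tau>1$ be a constant chosen below, and put $t=\tau\Delta/\beta'$. Then $nt^2=\Theta(L)$. Consider the Gumbel event

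$$\Gamma=\Big\{z_i+\tau\Delta+g_i>\max_{j\ne i}(z_j+1+g_j)\Big\}.$$

It fails with probability at most $e^{1-(\tau-1)\Delta}$. Call a run a *miss* if it spends at most $RD$ on row $i$, returns another token, and $\Gamma$ holds. On the hard distribution, each guarantee implies that the sampler returns $i$ with probability $e^{-\Omega(L)}$. It thus suffices to bound the probability of a miss.

For each seed, the first $\lfloor RD\rfloor$ bits of stream $i$ partition $B$ into at most $2^{RD}$ cells. A miss makes no exact read of row $i$, so it depends on $u_i$ only through its cell $A$. Let $\phi(\omega,A,v)$ be the conditional probability of a miss, averaged over the other rows, the Gumbels and the sampler's coins. By (6),

$$\mathbb P(\text{miss})\le O(\sqrt L)\ \mathbb E_{\omega,v}\sum_A\mu(A)\,\phi(\omega,A,v). \tag{8}$$

Set $\rho=2^{-R-\varepsilon/2}$. Cells with $\mu(A)<\rho^n$ have total measure at most $2^{R-\varepsilon n/2}=e^{-\Omega(D)}$. Call $(A,v)$ *good* if $\mu(A)\ge\rho^n$ and the conclusion of Lemma 5 used below holds. The pairs that are not good contribute $e^{-\Omega(L)}$ to (8). It remains to show that

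$$\Phi:=\mathbb E_{\omega,v}\sum_{A:\,(A,v)\text{ good}}\mu(A)\,\phi(\omega,A,v)=e^{-\Omega(L)}. \tag{9}$$

**Planting a favorite.** Draw $u_i$ uniformly from $T(v)$ instead of $S(v)$, leaving everything else unchanged. The probability of a miss becomes

$$P^*=\mathbb E_{\omega,v}\sum_A\frac{\mu(A\cap T(v))}{\mu(T(v))}\,\phi(\omega,A,v).$$

Row $i$ now has logit at least $\ln Z+(\tau-1)\Delta$. The other tokens have total softmax probability at most $e^{1-(\tau-1)\Delta}$, and $i$ is the reference token whenever $\Gamma$ holds.

For the first two guarantees, $\rho^{-2}=2^{-\varepsilon}(1+\gamma)$ is bounded. Use Lemma 5(i) with $1+\xi=2^{\varepsilon/2}$. Since $(1+\xi)\rho^{-2}-1\le2^{-\varepsilon/2}\gamma$, that lemma and (5) give

$$\Phi\le P^*\exp\Big(2^{-\varepsilon/2}\,\frac{\gamma nt^2}{2}\Big),\qquad \frac{nt^2}{2}=(1+o(1))\frac{\tau^2D\Delta^2}{2\beta^2}. \tag{10}$$

**Exact law.** Take $\tau=2$. Exactness gives $P^*\le e^{1-\Delta}$, while $\gamma nt^2/2=(1+o(1))\Delta$. Therefore

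$$\Phi\le\exp\big(-(1-2^{-\varepsilon/2}-o(1))\Delta\big),$$

which proves (9).

**Probable token.** Take $\tau=2^{\varepsilon/8}$. A planted miss is a disagreement with the reference, so $P^*\le e^{-\ell}$. Now $\gamma nt^2/2=(2^{\varepsilon/4}+o(1))\ell$. Equation (10) gives $\Phi\le\exp(-(1-2^{-\varepsilon/4}-o(1))\ell)$, which proves (9).

**Certain token, or a single seed.** Both kinds of sampler have law $p$ conditionally on almost every seed. Take $\tau=2^{\varepsilon/4}$ and use $\gamma=\beta^2/\Delta^2\to\infty$. Then $\rho/t\to2^{\varepsilon/4}$, so Lemma 5(ii) applies. Every good cell therefore contains a positive measure of planted rows. Conditional exactness on those rows, together with Fubini's theorem, gives

$$\phi(\omega,A,v)\le e^{1-(\tau-1)\Delta}$$

for almost every $(\omega,v)$ and every good $A$. This proves (9) and completes Theorem 2. □

## 6 Related work

**Certified sampling.** A\* Sampling (Maddison et al., 2014) and the search method of Mussmann et al. (2017) postpone score evaluations in a Gumbel race. PhotoFinish applies this idea to weight precision and supplies the framework studied here. Recent papers treat certified nucleus sampling (arXiv:2612.18824) and the round complexity of interval access (arXiv:2612.22215). Those works rely on valid enclosures. Theorem 2 also optimizes over the row code and covers samplers that use no enclosures.

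**Sampling from noisy scores.** Chen & Ghahramani (2016) and Baharav et al. (2024) use confidence bounds and accept a probability of error. Dughmi et al. (2017) sample exactly from exponential weights using $O(\lambda^4V^2\log(\lambda V))$ independent observations in $[0,1]$, at inverse temperature $\lambda$. A half-variance correction appears in the penalty method of Ceperley & Dewing (1999). Göbel et al. (2024) make approximate samplers exact through a rare expensive computation. Theorem 1 follows that principle, with an explicit repair derived from (1).

**Quantized similarity search.** Unbiased reconstruction by rotation and rescaling is used by Vargaftik et al. (2021) and in RaBitQ (Gao & Long, 2024). RaBitQ also screens candidates with probabilistic bounds, as our probable-token sampler does. The nested construction follows successive refinement (Equitz & Cover, 1991). Ingber et al. (2015) derive optimal rates for similarity queries without false negatives by isoperimetry. Their work is the closest precedent for the certain-token rate. We know of no earlier determination of the exact-law rate. Balasubramanian et al. (2026) study query-dependent reads for inner-product estimation, which our model excludes.

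## 7 Discussion

Within row-wise adaptive precision, an exact distribution is much cheaper than a certified token. In Table 1, the exact-law rate for token $i$ equals the probable-token rate at $\ell=\Delta_i/4$.

The lower bounds do not cover codes that combine several rows, or streams whose order depends on $h$. The rates are asymptotic. The additive term $\ln(m/\delta)$ matters at present vocabulary sizes, and the storage constant in Lemma 4 is large. We make no claim about GPU latency. Theorem 1 and the bit-plane example hold at every size and are the natural starting point for an implementation.

## REFERENCES

Anonymous. PhotoFinish: Adaptive precision for exact language model sampling. Under review, 2026.

S. Artstein-Avidan, A. Giannopoulos, and V. Milman. *Asymptotic Geometric Analysis, Part I*. AMS, 2015.

T. Baharav et al. Adaptive sampling for efficient softmax approximation. *NeurIPS*, 2024.

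K. Balasubramanian, S. Bhandari, and S. P. Kasiviswanathan. Query-dependent reading for quantized inner-product estimation: A minimax separation. arXiv:2610.24890, 2026.

D. Ceperley and M. Dewing. The penalty method for random walks with uncertain energies. *J. Chem. Phys.*, 1999.

Y. Chen and Z. Ghahramani. Scalable discrete sampling as a multi-armed bandit problem. *ICML*, 2016.

S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.

W. Equitz and T. Cover. Successive refinement of information. *IEEE Trans. Inf. Theory*, 1991.

J. Gao and C. Long. RaBitQ: Quantizing high-dimensional vectors with a theoretical error bound for approximate nearest neighbor search. *SIGMOD*, 2024.

A. Göbel, J. Liu, P. Manurangsi, and M. Pappik. Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882, 2024.

A. Ingber, T. Courtade, and T. Weissman. Compression for quadratic similarity queries. *IEEE Trans. Inf. Theory*, 2015.

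E. Lieb and M. Loss. *Analysis*, second edition. AMS, 2001.

C. Maddison, D. Tarlow, and T. Minka. A\* sampling. *NeurIPS*, 2014.

S. Mussmann, D. Levy, and S. Ermon. Fast amortized inference and learning in log-linear models with randomly perturbed nearest neighbor search. *UAI*, 2017.

H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVM*, 1957.

C. A. Rogers. Covering a sphere with spheres. *Mathematika*, 1963.

S. Vargaftik et al. DRIVE: One-bit distributed mean estimation. *NeurIPS*, 2021.

*Sharp nucleus probability bounds: Algorithms, hardness, and certified LLM sampling.* arXiv:2612.18824, 2026.

*The round complexity of exact sampling with interval weights.* arXiv:2612.22215, 2026.

## A CODE CONSTRUCTIONS

### A.1 PROOF OF LEMMA 3

For $b\ge9$ and $R\ge1$, a ball of radius $R$ in $\mathbb R^b$ can be covered by $O(b^{5/2}R^b)$ unit balls (Rogers, 1963).

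Let $n_0=0$ and $n_k=\lceil\frac b2\log_2(1+\|x\|^2/\rho_k^2)\rceil$. Message $k$ begins with $n_k$. If $x=0$, then $n_k=0$ and the reconstruction is zero. Assume now that $x\ne0$.

The seed contains a Haar orthogonal matrix $Q$. Starting from $c_0=0$, we maintain a center $c_k$ within distance $2^{-n_k/b}$ of $Qx/\|x\|$. To obtain $c_k$, take a fixed cover of the previous ball by balls of the new radius, and send the index of the first ball containing $Qx/\|x\|$. This takes $n_k-n_{k-1}+O(\log b)$ bits.

Since $2^{-n_k/b}\le\rho_k/\sqrt{\rho_k^2+\|x\|^2}<1$, the unit vector $y_k=Q^\top c_k/\|c_k\|$ makes an acute angle with $x$, of tangent at most $\rho_k/\|x\|$. Put $\chi_k=\|x\|^2/\langle y_k,x\rangle$. Then $\chi_ky_k-x$ is orthogonal to $x$ and has length at most $\rho_k$.

Replacing $Q$ by $QO$, where $O$ is orthogonal and fixes $x$, preserves the law of $Q$ and multiplies this error by $O^\top$. Given its length, the error is therefore uniform on a sphere in $x^\perp$. A uniform unit vector $u$ in dimension $b-1$ satisfies $\mathbb Ee^{\langle\lambda,u\rangle}\le e^{\|\lambda\|^2/(2(b-1))}$. Hence

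$$\mathbb E\,e^{\langle\lambda,\chi_ky_k-x\rangle}\le e^{\rho_k^2\|\lambda\|^2/(2(b-1))}.$$

Using an independent uniform number in the seed, round $\chi_k$ without bias to a neighboring multiple $\hat\chi_k$ of $\rho_k/b$. Send this multiple and set $\hat x_k=\hat\chi_ky_k$. Rounding adds at most $\rho_k/b$ to the error. By Hoeffding's lemma, applied given $Q$, it multiplies the last bound by at most $e^{\rho_k^2\|\lambda\|^2/(8b^2)}$. Both error claims follow.

The two integers in message $k$ have size $O(b+b\|x\|/\rho_k)$. Sending them with self-delimiting codes and summing over the messages gives the length bound. □

### A.2 PROOF OF LEMMA 4

Work with $x=\sqrt D\,w$. We choose constants $\pi,q_0,H,b,j_0$ in that order, depending only on $\eta$ and $m$.

**Low-order digits.** Let $\pi=\eta/4$. Choose $q\in(q_0/2,q_0]$ so that $q/\sqrt D$ is a power of two, where $q_0\le1$. Write $x=x^\circ+\zeta$ with $x^\circ\in q\mathbb Z^D$ and $\zeta\in[0,q)^D$. Then $\|x^\circ\|\le(1+q)\sqrt D$, and the binary digits of $\zeta_j/q$ are low-order digits of $w_j$ in two's complement.

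Independently for each coordinate, the seed selects the $n$th such digit with probability $\pi2^{-n}$, and selects nothing with probability $1-\pi$. Estimate $\zeta_j$ by $q/\pi$ times the selected digit, or by zero if none is selected. The estimate is unbiased and lies in $[0,q/\pi]$. By Hoeffding's lemma, its variance proxy is $q^2/(4\pi^2)$, which is at most $\eta\sigma_m^2/3$ for small $q_0$. The expected number of digits read is $\eta D/4$.

**Heavy blocks.** Divide $x^\circ$ into blocks of length $b$, padding the last with zeros. Call a block heavy if its squared norm exceeds $Hb$, and light otherwise. Heavy blocks contain at most $4D/H$ coordinates. Send these coordinates exactly, as self-delimiting integer multiples of $q$. By concavity of the logarithm, this costs $O((D/H)\log(H/q))$ bits. For large $H$, the cost is at most $\eta D/4$.

**Light blocks.** Apply Lemma 3 to each light block, with $\rho_k=\sigma_k\sqrt b$ and independent seeds. Include one flag per block to indicate its type. By concavity, the flags and the first $k$ messages of all light blocks occupy at most

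$$\frac{D+b}{2}\log_2\Big(1+\frac{(1+q)^2}{\sigma_k^2}\Big)+O\Big(\frac{D\log b}{b}\Big)\le k\eta D+\frac{\eta D}{2}$$

bits, when $q_0$ is small and $b$ and $D$ are large. We also take $2/b\le\eta/3$.

**Finitely many seeds per block.** A light block has a bounded number of possible values. For each value and level, its error $e$ satisfies $\|e\|\le2\rho_k$. Richter's theorem (1957) states that the expectations of $N$ integrable functions can be reproduced by a probability distribution on at most $N+1$ points. Replace the block seed by one with $J=O(1)$ values that preserves all moments of all these errors through degree $j_0$.

If $\|\lambda\|\ge4b/\rho_k$, then $\langle\lambda,e\rangle\le\sigma_k^2\|\lambda\|^2/2$ for every seed. Otherwise $y=2\rho_k\|\lambda\|\le8b$, and the replacement changes the moment generating function by at most

$$2\sum_{j>j_0}\frac{y^j}{j!}\le8b\sigma_k^2\|\lambda\|^2\sum_{j>j_0}\frac{(8b)^{j-2}}{j!}\le\frac\eta6\sigma_k^2\|\lambda\|^2$$

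for large $j_0$. Since $e^a+a'\le e^{a+a'}$ for $a,a'\ge0$, each block now has variance proxy at most $(1+2\eta/3)\sigma_k^2$.

The blocks and the digit estimates are independent. Multiplying their bounds and undoing the scaling gives (4).

The stream lists the sampled digits, the flags and the heavy blocks, followed by the light-block messages in order of level. Its prefix through level $k$ has expected length at most $(k+1)\eta D$. Storing the flags, the heavy blocks and all $J$ versions of each light block takes $O(D)$ bits. □

## B HIGH SCORES IN A LARGE CELL

We use four classical facts. The first follows from the Riesz rearrangement inequality (Lieb & Loss, 2001, Theorem 3.7). The others appear in Artstein-Avidan et al. (2015).

1. Among sets of a given volume, a ball maximizes the probability that two independent uniform points lie within a given distance.
2. If centered Gaussian vectors satisfy $\mathbb E(X_j-X_l)^2\ge\mathbb E(X'_j-X'_l)^2$ for all $j,l$, then $\mathbb E\max X_j\ge\mathbb E\max X'_j$ (Sudakov–Fernique).
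3. A 1-Lipschitz function on the unit sphere of $\mathbb R^n$ deviates from its mean by at least $a$ with probability at most $2e^{-cna^2}$, for an absolute constant $c>0$ (Lévy).
4. The support function of a convex body of volume at least $\rho^n\operatorname{vol}(B)$ has spherical mean at least $\rho$ (Urysohn).

### B.1 PROOF OF LEMMA 5(i)

Let

$$N=\Big\lceil\exp\Big(\frac{(1+\xi/2)nt^2}{2\rho^2}\Big)\Big\rceil=e^{\Theta(L)},$$

and fix $\nu>0$ with $(1-\nu)(1+\xi/2)>1$.

Two independent uniform points $u,u'\in B$ satisfy $\|u-u'\|^2\ge2(1-\nu)$ except with probability $e^{-\Omega(n)}$. Indeed, each squared norm is below $1-\nu/2$ with probability $(1-\nu/2)^{n/2}$, and (5) bounds the probability that $\langle u,u'\rangle\ge\nu/2$.

Now draw $u_1,\dots,u_N$ independently and uniformly from $A$. By Fact 1, scaling, and $N=e^{o(n)}$, all pairs satisfy

$$\|u_j-u_l\|^2\ge2(1-\nu)\rho^2$$

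except with probability $e^{-\Omega(n)}$.

Fix points with this property, and let $X$ be a standard Gaussian vector. Fact 2, with independent Gaussians of variance $(1-\nu)\rho^2$ as the comparison, gives

$$\mathbb E\max_j\langle u_j,X\rangle\ge(1-o(1))\rho\sqrt{2(1-\nu)\ln N}\ge(1+c')t\sqrt n$$

for a constant $c'>0$. The direction of $X$ is uniform and independent of its norm, and $\mathbb E\|X\|\le\sqrt n$. Thus $\mathbb E_v\max_j\langle u_j,v\rangle\ge(1+c')t$. This maximum is 1-Lipschitz in $v$, so Fact 3 shows that it is below $t$ with probability $e^{-\Omega(L)}$.

Put $a(v)=\mu(A\cap T(v))/\mu(A)$. Averaging over the points gives

$$\mathbb E_v(1-a(v))^N=e^{-\Omega(L)}.$$

Whenever $a(v)\le1/(2N)$, the integrand is at least $1/2$. Consequently $a(v)>1/(2N)$ outside a set of directions of measure $e^{-\Omega(L)}$. For large $L$, we have $2N\le\exp((1+\xi)nt^2/(2\rho^2))$. □

### B.2 PROOF OF LEMMA 5(ii)

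Let $F(v)$ be the essential supremum of $\langle u,v\rangle$ over $A$. It is the support function of the closed convex hull of the support of $\mu|_A$. That body lies in $B$ and has volume at least $\rho^n\operatorname{vol}(B)$. Hence $F$ is 1-Lipschitz, and Fact 4 gives $\mathbb EF\ge\rho\ge(1+\xi)t$. By Fact 3, $F(v)>t$ except with probability $e^{-\Omega(L)}$. For each such $v$, the set $A\cap T(v)$ has positive measure. □
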